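\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}[global]{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\newtheorem{corollary}[global]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\I}{\Rightarrow}
\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ET}[1]{\mathrm{E}_T(#1)}
\newcommand{\Cl}[1]{[#1]_T}
\newcommand{\Goal}{\mathrm{Goal}}
\newcommand{\Self}{\mathrm{Self}}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}

\begin{document}

\title{On minimal sets of graded implications in the description logic
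  $\mathcal{EL}$ and its extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study if-then rules which refer to the graded attributes of an object
  and, through nested existential restrictions, to the objects related to
  it. Degrees come from a finite lattice and act as thresholds. The rules
  include graded attribute implications under globalization and the concept
  inclusions of the description logic \EL{} with the bottom concept, role
  chains, and ranges given by attributes. We prove that an equivalent set
  with the least number of rules can be computed in polynomial time, the
  role axioms being given and not counted, and we characterize the minimal
  consistent sets. This extends Maier's theorem on minimum covers from
  functional dependencies to ontologies. We also prove that the problem
  becomes NP-hard if \EL{} is extended by any one of nominals, the universal
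  role, reflexive roles, and self-restrictions.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
The same knowledge can be expressed by many sets of if-then rules, and one
would like to use as few rules as possible. For functional dependencies,
Maier~\cite{Maier} showed that a smallest set equivalent to a given one can
be found in polynomial time. Related forms of this result are known for
directed hypergraphs~\cite{ADS} and closure spaces~\cite{Wild}.
Vychodil~\cite{Vy} extended Maier's method to \emph{graded attribute
implications}~\cite{BeVy} whose degrees are read as thresholds (the semantics
given by globalization). He proved that a non-redundant set is minimal iff
no two of its rules have equivalent antecedents one of which is
\emph{directly provable} from the other.

An attribute implication speaks about one object at a time. The rules of an
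ontology also speak about related objects, as in
\begin{align}
  \{{}^{0.7\!}/\mathit{inflammation}\} \sqcap
  \exists\mathit{site}.\exists\mathit{partOf}.\{\mathit{heart}\}
  \I
  \exists\mathit{causes}.\{{}^{0.5\!}/\mathit{pain}\}.
  \label{eqn:rule}
\end{align}
With two truth degrees, rules like~\eqref{eqn:rule} are the concept
inclusions of the description logic \EL~\cite{BBL05}, which underlies the
OWL~2~EL standard~\cite{OWL} and terminologies such as SNOMED~CT. We ask
whether such sets of rules can be minimized in polynomial time. There are two
obstacles. An equivalent set may use arbitrarily deep nesting, so even
decidability is not obvious. Moreover, a rule can be applied at related
objects and can thus take part in its own derivation. For the latter reason,
the criterion of~\cite{Vy} is false for rules like~\eqref{eqn:rule}, see
Example~\ref{ex:fail}.

The closest earlier results lift the Guigues--Duquenne basis~\cite{GuDu} to
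\EL. Baader and Distel~\cite{BaDi} showed that the inclusions true in a finite
structure have a finite base, and Distel~\cite{Distel} obtained a base of
least cardinality in an extension of \EL{} by fixed points. Bases for bounded
nesting, for more general closure operators, and relative to an existing
ontology are studied in~\cite{BDK,Kr19,Kr24}. These constructions use
auxiliary attribute sets which can be exponentially large. When the input is
data, an output-polynomial algorithm is ruled out already for functional
dependencies unless $\mathrm{P} = \mathrm{NP}$~\cite{Babin}. When the input is
an \EL{} ontology, Nikitina and Schewe~\cite{NiSc} showed that minimizing its
total \emph{length} is NP-hard. To our knowledge, no polynomial algorithm was
known for the \emph{number} of its inclusions.

We give such an algorithm. It allows degrees from a finite lattice, the
bottom concept, role inclusions and chains (hence transitive roles), and
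ranges given by attributes. The role axioms are part of the input, but they
are neither changed nor counted. The output needs no auxiliary symbols and is
minimal among equivalent sets of any nesting depth. We also obtain a
criterion of minimality which generalizes that of~\cite{Vy}. The main step is
a new form of direct provability, in which rules with equivalent antecedents
are forbidden at one object but allowed at all the others. The idea of keeping
related objects closed under all rules has a counterpart in~\cite{BaDi,Distel},
and our counting argument follows the classic one~\cite{GuDu,Maier,Wild}. The
circular derivations which the new notion admits are removed by enlarging the
consequents, and we show that a polynomial enlargement suffices.

We then show that the result cannot be extended to four further features of
OWL~2~EL unless $\mathrm{P} = \mathrm{NP}$. Nominals, the universal role,
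reflexive roles, and self-restrictions each keep entailment
polynomial~\cite{BBL05,BBL08,Kro}, yet each of them alone makes minimization
NP-hard. This classifies every combination of the seven features mentioned
as polynomial or NP-hard. Datatypes, keys, and ranges given by complex
descriptions are not considered.

Section~\ref{sec:prelim} introduces the rules and their semantics.
Section~\ref{sec:results} develops the algorithm (Theorem~\ref{th:main}) and
the classification (Corollary~\ref{col:dich}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
Let $\bL$ be a finite lattice of truth degrees with bounds $0 \ne 1$. It may be
a residuated lattice as in~\cite{BeVy,Vy}, but under globalization the models
of a theory depend only on the lattice order. Let $Y$ be a finite set of
\emph{attributes} and $R$ a finite set of \emph{roles.} An $\bL$-set is a map
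$A \in L^Y$. The relation $\subseteq$ and the operations $\cup,\cap$ on
$\bL$-sets are defined componentwise. We write $\{{}^{a\!}/y,z\}$ for the
$\bL$-set which gives degree $a$ to $y$, degree $1$ to $z$, and degree $0$ to
the other attributes.

\emph{Descriptions} are given by the grammar
\begin{align*}
  C \;::=\; A \;\mid\; \bot \;\mid\; C \sqcap C \;\mid\; \exists r.C
  \qquad (A \in L^Y,\ r \in R).
\end{align*}
The empty $\bL$-set is denoted by $\top$. Every description is a conjunction
of its \emph{conjuncts,} each of which is an $\bL$-set, $\bot$, or of the form
$\exists r.F$. A \emph{formula} is an expression $C \I D$, where the
\emph{antecedent} $C$ and the \emph{consequent} $D$ are descriptions. A
\emph{theory} is a finite set of formulas.

A \emph{role specification} consists of finitely many \emph{role inclusions}
of the forms $r \sqsubseteq t$ and $r \circ s \sqsubseteq t$, and of a
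\emph{range} $\rho(r) \in L^Y$ for each role $r$. As in~\cite{BBL08,OWL}, we
require $\rho(t) \subseteq \rho(r)$ for each inclusion $r \sqsubseteq t$ and
$\rho(t) \subseteq \rho(s)$ for each inclusion $r \circ s \sqsubseteq t$. All
notions below are relative to a given role specification.

A \emph{structure} $\bI$ consists of a non-empty set of objects, an $\bL$-set
$I_x$ for each object $x$, and a binary relation for each role. We write
$x \xrightarrow{r} x'$ if $x'$ is an $r$-successor of $x$. The relations must
obey the specification:
\begin{itemize}\parskip=0pt
\item $x \xrightarrow{r} x'$ implies $\rho(r) \subseteq I_{x'}$;
\item for $r \sqsubseteq t$, $x \xrightarrow{r} x'$ implies
  $x \xrightarrow{t} x'$;
\item for $r \circ s \sqsubseteq t$,
  $x \xrightarrow{r} x' \xrightarrow{s} x''$ implies $x \xrightarrow{t} x''$.
\end{itemize}
An object $x$ \emph{satisfies} $A \in L^Y$ if $A \subseteq I_x$, and it never
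satisfies $\bot$. It satisfies $C \sqcap D$ if it satisfies $C$ and $D$, and
it satisfies $\exists r.C$ if one of its $r$-successors satisfies $C$.
A formula $C \I D$ is \emph{violated} at $x$ if $x$ satisfies $C$ but not $D$.
A \emph{model} of $T$ is a structure in which no formula of $T$ is violated at
any object.

We write $T \models C \I D$, and call $C \I D$ a \emph{consequence} of $T$, if
the formula is violated in no model of $T$. Theories are \emph{equivalent} if
they have the same models. A theory is \emph{consistent} if it has a model, and
\emph{minimal} if no equivalent theory has fewer formulas. A description $C$ is
\emph{satisfiable} (under $T$) if $T \not\models C \I \bot$. We write
$C \equiv_T D$ if $T \models C \I D$ and $T \models D \I C$, and we put
\begin{align*}
  \Cl{C} &= \{D \mid T \models C \I D\}, &
  \ET{C} &= \{G \I H \in T \mid G \equiv_T C\}.
\end{align*}

The \emph{product} $\bI \times \bI'$ has as objects all pairs
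$\langle x,x'\rangle$, with the $\bL$-sets $I_x \cap I'_{x'}$ and componentwise
relations. We use two standard facts, cf.~\cite{LPW}, which follow by induction
on descriptions:
\begin{itemize}\parskip=0pt
\item[(Sub)] A non-empty set of objects closed under successors induces a
  structure in which these objects satisfy the same descriptions as before.
\item[(Prod)] An object $\langle x,x'\rangle$ of $\bI \times \bI'$ satisfies
  $C$ iff both $x$ and $x'$ satisfy $C$.
\end{itemize}
The input of our algorithms consists of $\bL$ (given by tables), $Y$, $R$,
the role specification, and the formulas written out in full.

\begin{theorem}[Baader, Brandt, and Lutz~\cite{BBL05,BBL08}]\label{th:ent}
  Whether $T \models C \I D$ can be decided in polynomial time. \qed
\end{theorem}

The cited papers treat two degrees. The graded case reduces to theirs by taking
an ordinary attribute $y_a$ for each $y \in Y$ and $a \in L$, together with the
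formulas $\top \I y_0$, $y_a \sqcap y_b \I y_{a \vee b}$, and $y_a \I y_b$ for
$b \leq a$.

\begin{remark}
  (a) Without roles and $\bot$, our formulas are the graded attribute
  implications of~\cite{Vy} under globalization, with the same notions of
  equivalence and minimality.

  (b) If $\bL$ is a residuated chain, thresholds on graded relations are
  covered as well. A graded relation $r$ is represented by its cuts $r_a$
  ($a > 0$), with $r_a \sqsubseteq r_b$ for $b < a$. Its transitivity with
  respect to $\otimes$ is expressed by
  $r_a \circ r_b \sqsubseteq r_{a \otimes b}$ for $a \otimes b > 0$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Results}\label{sec:results}
Without roles, a non-redundant theory with pairwise non-equivalent antecedents
is minimal~\cite{Maier,Vy}. This fails as soon as there is one role.

\begin{example}\label{ex:fail}
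  Let $L = \{0,0.5,1\}$, $Y = \{p,q\}$, and $R = \{r\}$, with no role
  inclusions and with $\rho(r) = \top$. Consider
  \begin{align*}
    T_1 = \bigl\{\{{}^{0.5\!}/p\} \I \exists r.\{p\},\quad
    \{p\} \I \{q\},\quad \exists r.\{q\} \I \{q\}\bigr\}.
  \end{align*}
  No formula follows from the other two. This is shown, respectively, by an
  isolated object with $\{{}^{0.5\!}/p\}$, by an object with $\{p\}$ and a
  loop, and by an object with no attributes which has a successor with $\{q\}$.
  The antecedents are pairwise non-equivalent. However, the three formulas
  applied in order give $T_1 \models \{{}^{0.5\!}/p\} \I \{q\}$. Hence $T_1$ is
  equivalent to the smaller theory
  \begin{align*}
    T_2 = \bigl\{\{{}^{0.5\!}/p\} \I \{q\} \sqcap \exists r.\{p\},\quad
    \exists r.\{q\} \I \{q\}\bigr\}.
  \end{align*}
\end{example}

In the example, $\{p\} \I \{q\}$ is not needed at an object provided that it
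holds at the successors of that object. We therefore separate one object from
the rest of a structure.

\begin{definition}
  A \emph{premodel} of $T$ is a structure with at least two objects and a
  distinguished object, the \emph{root,} such that the root is not a successor
  of any object and no formula of $T$ is violated at any other object. A
  \emph{$T$-type} is the set of all descriptions satisfied by the root of some
  premodel of $T$. A $T$-type $\tau$ \emph{respects} $C \I D$ if $C \in \tau$
  implies $D \in \tau$. It respects a theory if it respects all its formulas.
\end{definition}

By (Sub), removing the root from a premodel leaves a model of $T$. Hence the
consequences of $T$ can be violated only at the root.

\begin{lemma}\label{le:types}
  For any theory $T$, the following conditions hold:
  \begin{enumerate}\parskip=0pt
  \item[\rm (i)] The intersection of two $T$-types is a $T$-type.
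  \item[\rm (ii)] The descriptions satisfied by an object in a model of $T$
    form a $T$-type which respects all consequences of $T$.
  \item[\rm (iii)] A $T$-type which respects some theory equivalent to $T$
    respects all consequences of $T$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (i) In the product of two premodels, keep the pair of roots and all pairs of
  non-root objects. This set is closed under successors. By (Sub) and (Prod),
  it induces a premodel whose type is the intersection.

  (ii) Add a new root with the same $\bL$-set and the same successors as the
  given object. The role specification is still obeyed, and the root satisfies
  the same descriptions as that object.

  (iii) The premodel violates the equivalent theory neither at the root nor
  elsewhere. Thus it is a model of $T$.
\end{proof}

\begin{definition}
  A formula $C \I D$ is \emph{directly provable} by $T$, written
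  $T \Vdash C \I D$, if every $T$-type which contains $C$ and respects
  $T \setminus \ET{C}$ contains $D$.
\end{definition}

Without roles and $\bot$, the condition says that
$T \setminus \ET{C} \models C \I D$, which is the notion used in~\cite{Vy}. In
general, the formulas of $\ET{C}$ remain available away from the root.

From now until Theorem~\ref{th:upper}, we fix a consistent theory
\begin{align*}
  T = \{C_i \I D_i \mid i = 1,\ldots,m\}.
\end{align*}
Replacing $\exists r.F$ by $\exists r.(\rho(r) \sqcap F)$ does not change the
meaning of a description. We may thus assume that
$\emptyset \models F \I \rho(r)$ for each $\exists r.F$ occurring in $T$. Let
$S$ consist of $\top$, $\bot$, and all subdescriptions occurring in $T$.

We use the usual canonical model, cf.~\cite{BBL05,LuWo}. The objects of $\bJ$
are the satisfiable members of $S$; there is at least one, namely $\top$. The
$\bL$-set $J_E$ is the union of all $\bL$-sets in $\Cl{E}$. We put
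$E \xrightarrow{r} F$ iff $T \models E \I \exists r.F$ and
$\rho(r) \subseteq J_F$.

\begin{lemma}\label{le:can}
  $\bJ$ is a model of $T$ which can be computed in polynomial time. Each object
  $E$ of $\bJ$ satisfies exactly the descriptions in $\Cl{E}$.
\end{lemma}
\begin{proof}
  Let $r \circ s \sqsubseteq t$ and $E \xrightarrow{r} F \xrightarrow{s} F'$.
  Then $T \models E \I \exists t.F'$ and
  $\rho(t) \subseteq \rho(s) \subseteq J_{F'}$, so $E \xrightarrow{t} F'$.
  Inclusions $r \sqsubseteq t$ are checked in the same way. Thus $\bJ$ is a
  structure. By induction on $G$, if $E$ satisfies $G$, then $G \in \Cl{E}$.

  We prove the converse first for $G \in S$, again by induction. It is clear
  for $\bL$-sets and conjunctions, and $\bot \notin \Cl{E}$. Let
  $\exists r.F \in S \cap \Cl{E}$. Then $F$ is satisfiable because $E$ is, and
  $\rho(r) \subseteq J_F$ by our assumption. So $E \xrightarrow{r} F$, and the
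  object $F$ satisfies $F$ by the induction hypothesis.

  It follows that $\bJ$ is a model of $T$ in which each object $E$ satisfies
  $E$. Therefore $E$ satisfies all of $\Cl{E}$. Computing $\bJ$ takes
  polynomially many applications of Theorem~\ref{th:ent}, since $J_E$ can be
  found one attribute and one degree at a time.
\end{proof}

Next we describe the effect of the role inclusions on a new root. Consider the
directed graph whose vertices are the pairs $\langle t,E\rangle$ of a role and
an object of $\bJ$, and which has
\begin{itemize}\parskip=0pt
\item an unlabeled arc from $\langle t,E\rangle$ to $\langle t',E\rangle$ for
  each inclusion $t \sqsubseteq t'$;
\item an arc labeled $s$ from $\langle t,E\rangle$ to $\langle t',E'\rangle$
  for each inclusion $t \circ s \sqsubseteq t'$ and each
  $E \xrightarrow{s} E'$ in $\bJ$.
\end{itemize}
We say that $\exists r.F \in S$ \emph{yields} a description $\exists t.G$ if
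$F$ is satisfiable and there is a path, possibly empty, from
$\langle r,F\rangle$ to some $\langle t,E\rangle$ such that $E$ satisfies $G$ in
$\bJ$. In that case, fix a shortest such path, let $s_1,\ldots,s_k$ be its
labels, and call
\begin{align*}
  W = W(\exists r.F,\exists t.G) = \exists s_1.\cdots\exists s_k.G
\end{align*}
the \emph{witness.} We have $k < |R| \cdot |S|$, the witness can be found in
polynomial time, and
\begin{align}
  T \models F \I W
  \qquad\text{and}\qquad
  \emptyset \models \exists r.W \I \exists t.G.
  \label{eqn:wit}
\end{align}
The first claim follows from Lemma~\ref{le:can} because $F$ satisfies $W$ in
$\bJ$. For the second, take a chain
$x \xrightarrow{r} x_0 \xrightarrow{s_1} \cdots \xrightarrow{s_k} x_k$ in any
structure. The inclusions along the path, applied in order, give
$x \xrightarrow{t} x_k$.

Call a conjunction of members of $S$ \emph{proper} if $\bot$ is not among its
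conjuncts and $F$ is satisfiable for each of its conjuncts $\exists r.F$.

\begin{lemma}\label{le:least}
  Let $C$ be a conjunction of members of $S$. If $C$ is not proper, then no
  $T$-type contains $C$. If $C$ is proper, then there is a least $T$-type
  $\tau(C)$ containing $C$, we have $\tau(C) \subseteq \Cl{C}$, and
  \begin{enumerate}\parskip=0pt
  \item[\rm (i)] an $\bL$-set belongs to $\tau(C)$ iff it is contained in the
    union of the $\bL$-sets among the conjuncts of $C$;
  \item[\rm (ii)] $\exists t.G \in \tau(C)$ iff some conjunct of $C$ yields
    $\exists t.G$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The first claim holds because the successors of a root lie in a model of $T$.

  Let $C$ be proper. Add to $\bJ$ a root whose $\bL$-set is the union in (i).
  Make $E$ its $t$-successor iff $\langle t,E\rangle$ is reachable from
  $\langle r,F\rangle$ for some conjunct $\exists r.F$ of $C$. The role
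  inclusions are obeyed by the definition of the arcs. The condition
  $\rho(t) \subseteq J_E$ holds for the initial pairs and is preserved along the
  arcs. We thus obtain a premodel. Its type $\tau(C)$ contains $C$ and has
  properties (i) and (ii).

  Take any premodel whose root satisfies $C$. The root satisfies the
  $\bL$-sets in (i). Suppose that a conjunct $\exists r.F$ of $C$ yields
  $\exists t.G$. The root has an $r$-successor which satisfies $F$ and is not
  the root. By~\eqref{eqn:wit}, the successor satisfies the witness and the root
  satisfies $\exists t.G$. Hence $\tau(C)$ is the least $T$-type containing $C$.
  Lemma~\ref{le:types}\,(ii) now gives $\tau(C) \subseteq \Cl{C}$.
\end{proof}

\begin{lemma}\label{le:direct}
  If some $T$-type contains $C_i$ and respects $T \setminus \ET{C_i}$, then there
  is a least such type $\delta_i$, and $\delta_i \subseteq \Cl{C_i}$. In any case,
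  $T \Vdash C_i \I G$ can be decided in polynomial time.
\end{lemma}
\begin{proof}
  Start with $Q = C_i$. While $Q$ is proper and $\tau(Q)$ fails to respect some
  $C_j \I D_j \in T \setminus \ET{C_i}$, replace $Q$ by $Q \sqcap D_j$. No $j$ is
  used twice. By induction and Lemma~\ref{le:least}, every $T$-type which contains
  $C_i$ and respects $T \setminus \ET{C_i}$ contains $Q$. If the final $Q$ is not
  proper, there is no such type, and $T \Vdash C_i \I G$ for all $G$. Otherwise,
  $\delta_i = \tau(Q)$ is the least one, and $T \Vdash C_i \I G$ iff
  $G \in \delta_i$. The inclusion $\delta_i \subseteq \Cl{C_i}$ follows from
  Lemma~\ref{le:types}\,(ii). All tests are polynomial by Theorem~\ref{th:ent} and
  Lemma~\ref{le:least}.
\end{proof}

We now select the antecedents of a minimal theory. Put
\begin{align*}
  N = \{i \mid T \nVdash C_i \I D_i\}.
\end{align*}
For $i \in N$, the type $\delta_i$ exists and $D_i \notin \delta_i$. For
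$i,j \in N$, write $j \preceq i$ if $C_i \equiv_T C_j$ and
$T \Vdash C_i \I C_j$. When $C_i \equiv_T C_j$, we have $\ET{C_i} = \ET{C_j}$, so
the second condition is equivalent to $\delta_j \subseteq \delta_i$. Hence
$\preceq$ is a quasi-order. Let $K \subseteq N$ contain one index from each
minimal equivalence class of $\preceq$.

\begin{theorem}\label{th:lower}
  Every theory $T'$ equivalent to $T$ has at least $|K|$ formulas.
\end{theorem}
\begin{proof}
  Let $k \in K$. Since $\delta_k$ does not respect $C_k \I D_k$,
  Lemma~\ref{le:types}\,(iii) gives $G_k \I H_k \in T'$ with $G_k \in \delta_k$
  and $H_k \notin \delta_k$.

  We claim that $G_k \equiv_T C_k$. By Lemma~\ref{le:direct},
  $T \models C_k \I G_k$. Suppose that $T \not\models G_k \I C_k$. By
  Lemma~\ref{le:types}\,(ii), there is a $T$-type $\sigma$ which respects all
  consequences of $T$ and contains $G_k$ but not $C_k$. The $T$-type
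  $\sigma \cap \delta_k$ respects $T \setminus \ET{C_k}$ because $\sigma$ and
  $\delta_k$ do. It respects $\ET{C_k}$ because $\sigma$ contains no description
  equivalent to $C_k$. By Lemma~\ref{le:types}\,(iii), it respects
  $G_k \I H_k$. Thus $H_k \in \delta_k$, a contradiction.

  Now suppose that the same formula $G \I H$ was chosen for $k,k' \in K$. By the
  claim, $C_k \equiv_T C_{k'}$. The $T$-type $\delta_k \cap \delta_{k'}$ does not
  respect $G \I H$, so by Lemma~\ref{le:types}\,(iii) it does not respect some
  $C_j \I D_j \in T$. That is, $C_j \in \delta_k \cap \delta_{k'}$ and, say,
  $D_j \notin \delta_k$. Since $\delta_k$ respects $T \setminus \ET{C_k}$, we get
  $C_j \equiv_T C_k$, and $\delta_k$ shows that $j \in N$. Hence $j \preceq k$ and
  $j \preceq k'$. The choice of $K$ gives $k = k'$.
\end{proof}

For $k \in K$, let $\bar{D}_k$ be the conjunction of all members of
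$S \cap \Cl{C_k}$. The formulas $C_k \I \bar{D}_k$ can replace $T$ at the root
of a premodel:

\begin{lemma}\label{le:cover}
  A $T$-type which respects $C_k \I \bar{D}_k$ for all $k \in K$ respects $T$.
\end{lemma}
\begin{proof}
  Suppose that such a type $\tau$ does not respect $T$. Among the formulas of $T$
  which it does not respect, choose $C_i \I D_i$ with $\Cl{C_i}$ minimal under
  inclusion. Put $\sigma = \tau \cap \Cl{C_i}$. If $C_i$ is not satisfiable, then
  $\sigma = \tau$. Otherwise, $\Cl{C_i}$ is a $T$-type by Lemma~\ref{le:can} and
  Lemma~\ref{le:types}\,(ii). In both cases, $\sigma$ is a $T$-type which contains
  $C_i$ but not $D_i$.

  Suppose that $\sigma$ does not respect $C_j \I D_j$. Then $C_j \in \tau$ and
  $D_j \in \Cl{C_j} \subseteq \Cl{C_i}$, so $D_j \notin \tau$. The choice of $i$
  gives $C_j \equiv_T C_i$. Thus $\sigma$ respects $T \setminus \ET{C_i}$, which
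  shows that $i \in N$ and $\delta_i \subseteq \sigma$.

  Take $k \in K$ with $k \preceq i$. Then $C_k \in \delta_i \subseteq \tau$, and so
  $\bar{D}_k \in \tau$. Since $C_k \equiv_T C_i$, we have
  $D_i \in S \cap \Cl{C_k}$. Hence $D_i \in \tau$, a contradiction.
\end{proof}

The lemma presupposes that $T$ holds away from the root, so it does not by
itself give an equivalent theory. We shall remove this assumption by induction
on the antecedents. With role chains, an object may need information about its
successors which no member of $S$ expresses. We therefore collect the required
witnesses in advance.

Unfold each $C_i$ ($i = 1,\ldots,m$) into a finite tree. The top node carries
$C_i$, and a node carrying $C$ has one child, carrying $F$, for each conjunct
$\exists r.F$ of $C$. For a top node $\nu$, put $\Goal(\nu) = S$. If $\nu'$ is
the child of $\nu$ given by $\exists r.F$, put
\begin{align*}
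  \Goal(\nu') = S \cup \{W(\exists r.F,G) \mid
  G \in \Goal(\nu) \text{ and } \exists r.F \text{ yields } G\}.
\end{align*}
A node at depth $h$ has at most $(h+1) \cdot |S|$ goals. Each of them is a member
of $S$ preceded by at most $h \cdot |R| \cdot |S|$ existential restrictions. In
particular, the conjuncts of a goal of $\nu$ are goals of $\nu$. The union $S^+$
of all the sets $\Goal(\nu)$ can be computed in polynomial time. For $k \in K$,
let $D^+_k$ be the conjunction of all members of $S^+ \cap \Cl{C_k}$, and put
\begin{align}
  T^\circ = \{C_k \I D^+_k \mid k \in K\}.
  \label{eqn:min}
\end{align}

\begin{theorem}\label{th:upper}
  $T^\circ$ is equivalent to $T$.
\end{theorem}
\begin{proof}
  All formulas of $T^\circ$ are consequences of $T$. For the converse, we prove
  that for each node $\nu$, carrying a description $C$, and each
  $G \in \Goal(\nu)$,
  \begin{align}
    T \models C \I G \quad\text{implies}\quad T^\circ \models C \I G.
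    \label{eqn:ind}
  \end{align}
  For the top nodes and $G = D_i$, this gives the theorem. We use induction from
  the leaves, so assume~\eqref{eqn:ind} for the children of $\nu$.

  Let $x$ be an object which satisfies $C$ in a model of $T^\circ$. Let $K'$
  consist of those $k \in K$ for which $C_k \in \Cl{C}$ and $x$ satisfies $C_k$.
  Then $x$ satisfies $D^+_k$ for all $k \in K'$. Let $Q$ be the conjunction of $C$
  and all $\bar{D}_k$ with $k \in K'$. Thus $x$ satisfies $Q$, and
  $Q \equiv_T C$.

  First, $Q$ is proper. It has no conjunct $\bot$ because $x$ satisfies it.
  Suppose that it has a conjunct $\exists r.F$ with $T \models F \I \bot$. If the
  conjunct comes from $C$, the induction hypothesis for the goal $\bot$ gives
  $T^\circ \models F \I \bot$, although a successor of $x$ satisfies $F$. If it
  comes from $\bar{D}_k$, then $\bot \in \Cl{C_k}$, so $\bot$ is a conjunct of
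  $Q$. Both cases are impossible.

  Second, we show that
  \begin{align}
    x \text{ satisfies every } G \in \Goal(\nu) \cap \tau(Q).
    \label{eqn:sub}
  \end{align}
  It suffices to consider single conjuncts. For $\bL$-sets, the claim follows from
  Lemma~\ref{le:least}\,(i). Otherwise, by Lemma~\ref{le:least}\,(ii), a conjunct
  $\exists r.F$ of $Q$ yields $G$. Let $W$ be the witness. If the conjunct comes
  from $C$, then $W$ is a goal of the corresponding child. By~\eqref{eqn:wit} and
  the induction hypothesis, $T^\circ \models F \I W$. So $x$ satisfies
  $\exists r.W$ and hence $G$. If the conjunct comes from $\bar{D}_k$ with
  $k \in K'$, then~\eqref{eqn:wit} gives $G \in \Cl{C_k}$. As $G \in S^+$, it is a
  conjunct of $D^+_k$, which $x$ satisfies. This proves~\eqref{eqn:sub}.

  Third, $\tau(Q)$ respects $C_k \I \bar{D}_k$ for every $k \in K$. Indeed, let
  $C_k \in \tau(Q)$. Then $x$ satisfies $C_k$ by~\eqref{eqn:sub}, and
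  $C_k \in \Cl{Q} = \Cl{C}$ by Lemma~\ref{le:least}. Hence $k \in K'$ and
  $\bar{D}_k \in \tau(Q)$.

  By Lemma~\ref{le:cover} and Lemma~\ref{le:types}\,(iii), $\tau(Q)$ respects all
  consequences of $T$. Since $C \in \tau(Q)$, each $G \in \Goal(\nu)$ with
  $T \models C \I G$ belongs to $\tau(Q)$. By~\eqref{eqn:sub}, $x$ satisfies $G$,
  which proves~\eqref{eqn:ind}.
\end{proof}

Together, the two bounds give the main result.

\begin{theorem}\label{th:main}
  Given a role specification and a theory $T$ as in Section~\ref{sec:prelim}, a
  minimal theory equivalent to $T$ can be computed in polynomial time. Moreover, a
  consistent theory $T$ is minimal iff the following conditions hold:
  \begin{enumerate}\parskip=0pt
  \item[\rm (i)] $T \nVdash C \I D$ for each $C \I D \in T$;
  \item[\rm (ii)] $T \nVdash C \I C'$ for all distinct formulas $C \I D$ and
    $C' \I D'$ of $T$ with $C \equiv_T C'$.
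  \end{enumerate}
\end{theorem}
\begin{proof}
  If $T \models \top \I \bot$, then $\{\top \I \bot\}$ is equivalent to $T$. It is
  minimal because the empty theory has a model. Let $T$ be consistent. By
  Theorem~\ref{th:lower} and Theorem~\ref{th:upper}, $T^\circ$ is minimal and
  equivalent to $T$, and it has $|K|$ formulas. By Theorem~\ref{th:ent} and
  Lemma~\ref{le:direct}, we can compute $N$, $\preceq$, and $K$ in polynomial time.
  The consequents in~\eqref{eqn:min} require $|K| \cdot |S^+|$ further entailment
  tests.

  Finally, $T$ is minimal iff $|K| = m$. This happens iff $N$ contains all
  indices and $\preceq$ is the identity, which are conditions (i) and (ii).
\end{proof}

\begin{example}
  Consider $T_1$ from Example~\ref{ex:fail}. Its second formula is directly
  provable. Indeed, by the first formula, a root with $\{p\}$ has a successor with
  $\{p\}$. The successor has $\{q\}$ because all of $T_1$ holds there, and the
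  third formula gives $\{q\}$ at the root. The other two formulas are not directly
  provable, so $N = K = \{1,3\}$. After omitting $\top$ and the repeated
  antecedents, \eqref{eqn:min} becomes
  \begin{align*}
    \bigl\{\{{}^{0.5\!}/p\} \I
    \{q\} \sqcap \exists r.\{p\} \sqcap \exists r.\{q\},\quad
    \exists r.\{q\} \I \{q\}\bigr\}.
  \end{align*}
  In particular, $T_2$ is minimal.
\end{example}

\begin{remark}
  (a) If there are no inclusions $r \circ s \sqsubseteq t$, then $S^+ = S$, and
  minimization does not increase the nesting depth. Longer chains
  $r_1 \circ \cdots \circ r_k \sqsubseteq t$ with $\rho(t) \subseteq \rho(r_k)$
  can be split from the left using new roles with range $\top$. The new roles never
  label an arc, so they do not occur in $T^\circ$.

  (b) The theorem also applies to bases of data. With two degrees and no role
  axioms, a finite base of the formulas true in a finite structure can be
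  computed~\cite{Distel,GOPS}. Theorem~\ref{th:main} turns it into a base of least
  cardinality, without fixed points and without a prescribed bound on nesting.
\end{remark}

We now turn to the limits of Theorem~\ref{th:main}. Consider four further
features:
\begin{itemize}\parskip=0pt
\item a \emph{nominal} $\mathbf{o}$: each structure has one named object, which is
  the only object satisfying the description $\mathbf{o}$;
\item the \emph{universal role} $u$: an object satisfies $\exists u.C$ if some
  object of the structure satisfies $C$;
\item \emph{reflexive roles:} the specification may require a role to be reflexive;
\item \emph{self-restrictions:} $x$ satisfies $\exists r.\Self$ if
  $x \xrightarrow{r} x$.
\end{itemize}
Regard $\bot$, role inclusions, and ranges as three more optional features. Fix
$\bL$ and a set $\Phi$ of these seven features. Let $\Min(\Phi)$ be the problem
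of deciding, for a role specification, a theory, and a number $n$, whether there
is an equivalent theory with at most $n$ formulas. Both the input and the
equivalent theory may use only the features in $\Phi$.

Property (Prod) holds for all the features if the named object of a product is the
pair of named objects. A \emph{simulation} from $\bI$ to $\bI'$ is a relation which
relates each object of $\bI$ to at least one object of $\bI'$ and has the following
properties whenever $x$ is related to $x'$: we have $I_x \subseteq I'_{x'}$; if $x$
is named, so is $x'$; if $x \xrightarrow{r} x$, then $x' \xrightarrow{r} x'$; and
each $r$-successor of $x$ is related to some $r$-successor of $x'$. By induction,
$x'$ then satisfies every description satisfied by $x$.

We reduce from the vertex cover problem~\cite{Karp}. Let
$\langle V,\mathcal{E}\rangle$ be a non-empty simple graph without isolated
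vertices, and let $\vc$ be the least size of its vertex cover. The reductions use
neither $\bot$, nor role inclusions, nor ranges. They share a counting argument in
which $z$ is a distinguished attribute. Call a structure \emph{$z$-free} if $z$ has
degree $0$ at all its objects.

\begin{lemma}\label{le:count}
  Let $T = T_0 \cup T_z$, and assume the following conditions:
  \begin{enumerate}\parskip=0pt
  \item[\rm (i)] The attribute $z$ does not occur in $T_0$, and every $z$-free
    structure is a model of $T_z$.
  \item[\rm (ii)] There are $z$-free structures $\bP_1,\ldots,\bP_n$, none of them a
    model of $T$, such that $\bP_i \times \bP_j$ is a model of $T$ for $i \ne j$.
  \item[\rm (iii)] There are models $\bI_e$ of $T_0$ $(e \in \mathcal{E})$, none of
    them a model of $T$, such that for each consequence $\psi$ of $T$, some vertex
    lies on all edges $e$ for which $\psi$ is violated in $\bI_e$.
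  \end{enumerate}
  Then every theory equivalent to $T$ has at least $n + \vc$ formulas.
\end{lemma}
\begin{proof}
  Let $T'$ be equivalent to $T$. Each $\bP_i$ violates some $\psi_i \in T'$. A
  formula violated in two structures is violated in their product, so the $\psi_i$
  are distinct by (ii). Each $\bI_e$ also violates a formula of $T'$. The vertices
  which (iii) assigns to these formulas form a vertex cover, so there are at least
  $\vc$ such formulas.

  It remains to show that no $\psi_i$ is violated in any $\bI_e$. Let $\bU$ have a
  single object, with loops for all roles, with $z$ to degree $0$, and with all
  other attributes to degree $1$. There is a simulation from $\bP_i$ to $\bU$, so the
  object of $\bU$ satisfies the antecedent of $\psi_i$. If $\psi_i$ were violated in
  $\bI_e$, it would therefore be violated in $\bU \times \bI_e$. But this product is
  a copy of $\bI_e$ with $z$ erased, which is a model of $T$ by (i).
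\end{proof}

The first reduction uses a condition which successors inherit from an object. The
consequents of formulas which do not assume this condition cannot be enlarged by
its effects.

\begin{theorem}\label{th:nom}
  If $\Phi$ contains the nominal or the universal role, then $\Min(\Phi)$ is
  NP-hard.
\end{theorem}
\begin{proof}
  Take attributes $z$ and $b_v,f_v$ ($v \in V$), and roles $s$ and $r_v$
  ($v \in V$). If $\Phi$ contains the universal role, put $Z = \exists u.\{z\}$ and
  $O = \top$. Otherwise, put $Z = \exists s.(\mathbf{o} \sqcap \{z\})$ and
  $O = \exists s.\mathbf{o}$. Let $B_v$ and $F_v$ be the conjunctions of
  $\exists r_v.\{b_w\}$ and of $\exists r_v.\{f_w\}$, respectively, over all
  neighbors $w$ of $v$. Put
  \begin{align*}
    T_0 &= \bigl\{\{b_v\} \I O \sqcap B_v,\ \ F_v \I \{f_v\} \mid v \in V\bigr\}, \\
    T_z &= \bigl\{Z \sqcap \{b_v\} \I \{f_v\} \mid v \in V\bigr\}.
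  \end{align*}
  We show that minimal theories equivalent to $T = T_0 \cup T_z$ have $2|V| + \vc$
  formulas.

  For the upper bound, keep $T_0$ and the formulas of $T_z$ for the vertices of a
  vertex cover. Let $v$ lie outside the cover, and let an object in a model of the
  kept formulas satisfy $Z \sqcap \{b_v\}$. For each neighbor $w$ of $v$, it has an
  $r_v$-successor which satisfies $\{b_w\}$, hence $O$, and hence $Z$. As $w$ is in
  the cover, the successor satisfies $\{f_w\}$. So the object satisfies $F_v$ and
  then $\{f_v\}$. The kept formulas are thus equivalent to $T$.

  For the lower bound, we apply Lemma~\ref{le:count}. Condition (i) is clear. For
  (ii), take two structures for each $v$. The first has an object with $\{b_v\}$ and
  empty relations. The second has an object without attributes whose
  $r_v$-successors carry $\{f_w\}$, one for each neighbor $w$. Add to both an
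  isolated named object without attributes. None of these $2|V|$ structures is a
  model of $T$. In the product of two different ones, all relations are empty and no
  $b_v$ occurs, so the product is a model.

  For (iii), let $\bM$ have the objects $v \in V$ with $\{b_v,f_v\}$, an object $c$
  without attributes, and the named object $o$ with $\{z\}$. Put
  $v \xrightarrow{r_v} w$ for all neighbors $w$ of $v$, and $x \xrightarrow{s} o$ for
  all $x \ne o$. Then $\bM$ is a model of $T$. For $e = \{v,w\}$, obtain $\bI_e$ from
  $\bM$ by adding objects $v'$ and $w'$. The object $v'$ carries $\{b_v\}$. Its
  $s$-successor is $o$, and its $r_v$-successors are $w'$ and the neighbors of $v$
  other than $w$. The object $w'$ is defined symmetrically. Since $v'$ does not
  satisfy $F_v$ and $w'$ does not satisfy $F_w$, $\bI_e$ is a model of $T_0$. It
  violates $T_z$ at $v'$.

  Let $G \I H$ be a consequence of $T$. The inclusion of $\bM$ in $\bI_e$ is a
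  simulation, and so is the map $\pi$ from $\bI_e$ to $\bM$ which erases primes.
  Thus objects of $\bM$ satisfy the same descriptions in both structures, and
  $G \I H$ can be violated only at primed objects. Suppose that it is violated at
  $v'$ in $\bI_e$ and at $t'$ in $\bI_g$, where $v \ne t$. In $\bI_e \times \bI_g$,
  which has no loops, the object $\langle v',t'\rangle$ satisfies $G$. It has no
  attributes, and its only successor is the $s$-successor $\langle o,o\rangle$. So
  the map $\langle x,x'\rangle \mapsto \pi(x)$, extended by relating
  $\langle v',t'\rangle$ also to $c$, is a simulation to $\bM$. Hence $c$ satisfies
  $G$, and therefore $H$. The inclusion of $\bM$ in $\bI_e$, extended by relating $c$
  also to $v'$, is a simulation as well. Thus $v'$ satisfies $H$, a contradiction.
  All violations of $G \I H$ therefore occur at copies of one vertex, which
  proves (iii).
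\end{proof}

\begin{remark}
  Take $Z = O = \top$ in this construction. The upper bound and the verification of
  (iii) still apply. They show that $\vc$ is the least size of a theory $T'$ such that
  $T_0 \cup T'$ is equivalent to $T$. Thus minimization is NP-hard already in plain
  \EL{} if part of the theory must be left unchanged. The freedom to rewrite all
  consequents is essential in Theorem~\ref{th:main}.
\end{remark}

The second reduction uses loops. Folding one nested antecedent along loops in
different ways lets a single formula do the work of several.

\begin{theorem}\label{th:refl}
  If $\Phi$ contains reflexive roles or self-restrictions, then $\Min(\Phi)$ is
  NP-hard.
\end{theorem}
\begin{proof}
  By Theorem~\ref{th:nom}, we may assume that $\Phi$ contains neither the nominal nor
  the universal role, so (Sub) holds. Order $\mathcal{E}$ linearly. Take a role $r_e$
  for each edge $e$, and attributes $z$, $f$, and $a_{v,e}$ for
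  $v \in e \in \mathcal{E}$. If $\Phi$ contains reflexive roles, declare all roles
  reflexive and put $\Lambda = \top$. Otherwise, let $\Lambda$ be the conjunction of
  all $\exists r_e.\Self$. In both cases, an object satisfying $\Lambda$ has loops for
  all roles. Let $1_Y$ give degree $1$ to all attributes, and put
  \begin{align*}
    \Omega &= 1_Y \sqcap \Lambda, \qquad
    A_e = \{a_{v,g} \mid g \leq e \text{ and } v \in e \cap g\}, \\
    T_0 &= \bigl\{\{a_{v,e}\} \sqcap \exists r_e.\{f\} \I A_e \sqcap \Lambda
    \mid v \in e \in \mathcal{E}\bigr\}, \\
    T_z &= \bigl\{A_e \sqcap \Lambda \sqcap \exists r_e.\Omega \I \Omega
    \mid e \in \mathcal{E}\bigr\}.
  \end{align*}
  We show that minimal theories equivalent to $T = T_0 \cup T_z$ have
  $2|\mathcal{E}| + \vc$ formulas.

  For a vertex $v$ with edges $e_1 < \cdots < e_d$, let
  \begin{align*}
    G_v = \{a_{v,e_1}\} \sqcap \exists r_{e_1}.\bigl(\{a_{v,e_2}\} \sqcap
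    \exists r_{e_2}.(\cdots(\{a_{v,e_d}\} \sqcap \exists r_{e_d}.\Omega)\cdots)\bigr).
  \end{align*}
  We have $T \models \{a_{v,e}\} \sqcap \exists r_e.\Omega \I \Omega$ whenever
  $v \in e$. Applying this from the inside out gives $T \models G_v \I \Omega$.
  Conversely, an object which satisfies
  $A_{e_j} \sqcap \Lambda \sqcap \exists r_{e_j}.\Omega$ satisfies $G_v$: use its
  loops for the first $j-1$ roles, move to the successor satisfying $\Omega$, and use
  the loops of that successor for the rest. So $G_v \I \Omega$ entails the formulas of
  $T_z$ for all edges at $v$. Hence $T_0$, together with $G_v \I \Omega$ for the
  vertices $v$ of a vertex cover, is equivalent to $T$.

  For the lower bound, we apply Lemma~\ref{le:count} with structures in which every
  object has loops for all roles. Condition (i) is clear. For (ii), take for each
  $v \in e \in \mathcal{E}$ an object with $\{a_{v,e}\}$ which has an $r_e$-successor
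  with $\{f\}$. This structure violates $T_0$, because $A_e$ also contains $a_{w,e}$
  for the other end $w$ of $e$. In the product of two different such structures, no
  attribute other than $f$ occurs, so the product is a model of $T$.

  For (iii), let $\bI_e$ have an object $p$ with $A_e$ and an object $q$ with $1_Y$.
  Besides the loops, put $p \xrightarrow{r_g} q$ for all $g \geq e$. If $p$ satisfies
  $\{a_{v,g}\} \sqcap \exists r_g.\{f\}$, then $g \leq e$ and $g \geq e$, so $p$
  satisfies $A_g \sqcap \Lambda$. Thus $\bI_e$ is a model of $T_0$. It violates $T_z$
  at $p$.

  Let $G \I H$ be a consequence of $T$, and let $\mathcal{E}'$ consist of the edges
  $e$ for which it is violated in $\bI_e$. By (Sub), all these violations occur at
  $p$, since $q$ alone forms a model of $T$. Suppose that no vertex lies on all edges
  of $\mathcal{E}'$, and let $e$ be the least edge of $\mathcal{E}'$. In the product
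  of the structures $\bI_g$ ($g \in \mathcal{E}'$), the object
  $\bar{p} = \langle p,\ldots,p\rangle$ satisfies $G$. It has no attributes, and for
  $g < e$ it is its own only $r_g$-successor. Let $\bM$ be $\bI_e$ with the attributes
  of $p$ erased; this is a model of $T$. Relating every object of the product to $q$,
  and $\bar{p}$ also to $p$, gives a simulation to $\bM$. Hence $p$ satisfies $G$ in
  $\bM$, and therefore $H$. The identity is a simulation from $\bM$ to $\bI_e$, so $p$
  satisfies $H$ in $\bI_e$, a contradiction.
\end{proof}

\begin{corollary}\label{col:dich}
  For each $\bL$ and each set $\Phi$ of the seven features, $\Min(\Phi)$ is solvable
  in polynomial time if $\Phi$ contains at most $\bot$, role inclusions, and ranges.
  Otherwise, it is NP-hard.
\end{corollary}
\begin{proof}
  Hardness is given by Theorem~\ref{th:nom} and Theorem~\ref{th:refl}. The other claim
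  follows from Theorem~\ref{th:main}, provided that the algorithm does not introduce
  $\bot$. If $\bot$ does not occur in $T$, then a single object with all attributes to
  degree $1$ and all loops forms a model of $T$ and satisfies every antecedent. So $T$
  is consistent and $\bot$ does not occur in $T^\circ$.
\end{proof}

\subsubsection*{Conclusion}
Polynomial minimization of the number of rules extends from functional dependencies
and graded attribute implications to \EL{} ontologies with thresholds, the bottom
concept, role chains, and ranges given by attributes. Unless
$\mathrm{P} = \mathrm{NP}$, it does not extend to nominals, the universal role,
reflexive roles, or self-restrictions. For these four features we have proved only
lower bounds, and we do not know whether the problems belong to NP. Hedges other than
globalization, datatypes, keys, and complex ranges have not been treated.

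%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
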